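# The Cost of Precision for Relevant Quantities of Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict, disagreement, polarization, and controversy in the Friedkin-Johnsen model can be evaluated to relative error $\epsilon$ by a Laplacian solver, at a cost proportional to $\log(1/\epsilon)$. A solver produces a whole vector, whereas each of these quantities is one number. We ask whether the digits of that number can be obtained more cheaply, and answer the question for algorithms that read the graph as a stream of edges. Let $\epsilon=2^{-b}\le n^{-2}$, and let the memory be $S$ bits with $nb^{c}\le S\le n^2/b^{c}$, where $c$ is an absolute constant. On connected unweighted $n$-node graphs with $b$-bit opinions, each quantity takes $\Theta(b/\log(S/n))$ passes in the worst case. The lower bound is unconditional, covers all randomized algorithms, and also holds for a single effective resistance. In addition, under the directed $k$-cycle hypothesis, $b=\lceil n^\beta\rceil$ bits cannot be computed in time $O(nb^{1-\delta})$ for any fixed $0<\beta\le1$ and $\delta>0$, even on graphs of bounded degree.

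## 1 Introduction

The state of a debate on a social network is often summarized by a few numbers. For the Friedkin-Johnsen (FJ) model [2], the usual ones are internal conflict, disagreement, polarization, controversy, and the disagreement-controversy index [3, 4]. Xu, Bao, and Zhang [1] expressed all five as squared norms and evaluated them with a Laplacian solver. On a graph with $m$ edges, their cost is $m\log(1/\epsilon)$ up to logarithmic factors. In effect, every further digit is paid for by another sweep through the network.

This price is plausible for a solver, which must refine the opinions of all $n$ individuals. It is less clear that it should be paid for a single number. *Does each new digit of polarization really require another look at the whole graph?*

In this paper, we show that at high precision it essentially does. We count the passes made over the edge list by an algorithm with $S$ bits of memory and unlimited computing power. For $\epsilon=2^{-b}\le n^{-2}$, $b$-bit opinions, and $nb^c\le S\le n^2/b^c$, the worst-case number of passes for each of the five quantities on connected unweighted graphs is

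$$\Theta\!\left(\frac{\log(1/\epsilon)}{\log (S/n)}\right).$$

For example, error about $n^{-2}$ takes $\Theta(\log n/\log\log n)$ passes when $S/n$ is a large fixed power of $\log n$. Even with memory $n^{1.99}$, a pass yields only $O(\log n)$ bits on average, for $b$ up to a small power of $n$. We also prove a conditional lower bound on running time for polynomially many digits.

The main contribution is the lower bound on passes. We first show that the quantities on an undirected unweighted graph encode signed path counts in any acyclic digraph whose adjacency matrix has orthogonal rows. We then show that such matrices can carry nearly arbitrary data modulo 2. Finally, we prove that a long matrix product modulo 2 needs many rounds of communication, even when messages are much longer than a vector.

**Related work.** Later algorithms for the FJ quantities use local sampling [5] or random forests [6]. Existing lower bounds for related numerical problems restrict access to the input, either to local queries [7] or to matrix-vector products [8]. The bounds in [8] contain a factor $\log(1/\epsilon)$, but they do not apply to algorithms that inspect the entries, for instance to build a preconditioner. A streaming algorithm can do this, since one pass yields a spectral sparsifier [9]. Streaming solvers built on sparsifiers appear in [10], and our upper bound is this known method. To our knowledge, no superconstant lower bound on passes has been given for the FJ quantities or for effective resistance.

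For combinatorial problems, Guruswami and Onak [11] proved that $p$ passes need memory $n^{1+\Omega(1/p)}/p^{O(1)}$ for reachability and short distances. At $\epsilon=n^{-\Theta(1)}$ our tradeoff has the same shape as theirs, and at higher precision it continues to polynomially many passes. Chen et al. [12] proved an $n^{2-o(1)}$ bound for reachability with $o(\sqrt{\log n})$ passes. Assadi, Chen, and Khanna [13] proved $n^2/p^{O(1)}$ bounds for weighted minimum $s$-$t$ cut and the lexicographically first maximal independent set.

Several of our tools are borrowed. The round-by-round argument follows pointer chasing [14] and alternating extraction [15], and it ends with the inner-product bound of Chor and Goldreich [16]. Signs are removed by Gremban's double cover [17]. Orthogonal rows come from the pigeonhole argument behind Siegel's lemma. Recording the endpoints of a path in its length, as we do in Section 6, is an idea used by Potechin and Shallit [18] for unary automata.

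## 2 Preliminary

This section fixes notation for graphs and entropy. Logarithms have base 2.

### 2.1 Graph, Laplacian Matrix, and Forest Matrix

Unless stated otherwise, a graph $\mathcal G$ is simple, undirected, unweighted, and connected, with $n$ nodes and Laplacian $L$. We have $L\mathbf 1=0$, and the other eigenvalues of $L$ lie in $[n^{-2},n]$. The forest matrix [19] is $(I+L)^{-1}$.

Regard each edge as a unit resistor. If two nodes are held at potentials $1$ and $-1$, the dissipated power is $4/R$, where $R$ is their effective resistance.

### 2.2 Entropy and Deficiency

Let $H$ denote Shannon entropy. For a random element $X$ of a $d$-dimensional space over $\mathbb F_2$, its *deficiency* given $Z$ is $\operatorname{df}(X\mid Z)=d-H(X\mid Z)\ge0$. The chain rule gives

$$\operatorname{df}(X,X'\mid Z)=\operatorname{df}(X\mid Z)+\operatorname{df}(X'\mid Z,X)\ge \operatorname{df}(X\mid Z)+\operatorname{df}(X'\mid Z),\tag{1}$$

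$$\operatorname{df}(X\mid Z)\le \operatorname{df}(X)+H(Z).\tag{2}$$

If a set $E$ has at most $2^\ell$ elements, where $\ell<d$, then

$$\Pr[X\in E]\le\frac{\operatorname{df}(X)+1}{d-\ell}.\tag{3}$$

Indeed, writing $\alpha$ for this probability, we have $H(X)\le 1+\alpha\ell+(1-\alpha)d$.

An *$(h,d)$-matrix* is a block diagonal matrix over $\mathbb F_2$ with $h$ blocks of size $d\times d$. Its deficiency is measured in the $hd^2$-dimensional space of such matrices.

## 3 Friedkin-Johnsen Model and the Evaluation Problem

We recall the model and its quantities, and then specify what an algorithm must do.

### 3.1 Measures for Conflict, Disagreement, Polarization, and Controversy

Node $i$ has an internal opinion $s_i\in[0,1]$. It repeatedly replaces its expressed opinion by the average of $s_i$ and the expressed opinions of its neighbors. The limit is $z=(I+L)^{-1}s$. A bar over a vector denotes subtraction of its mean.

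**Definition 3.1** ([1, 3, 4]). The five *relevant quantities*, each with an associated function $\phi$, are as follows.

| Quantity | Definition | $\phi(t)$ |
|---|---|---|
| internal conflict $C_{\rm I}$ | $\lVert z-s\rVert^2=\lVert Lz\rVert^2$ | $(t-1)^2/t^2$ |
| disagreement $D$ | $z^\top Lz$ | $(t-1)/t^2$ |
| polarization $P$ | $\lVert\bar z\rVert^2$ | $1/t^2$ |
| controversy $C$ | $\lVert z\rVert^2$ | $1/t^2$ |
| disagreement-controversy index $I_{\rm dc}$ | $D+C$ | $1/t$ |

Diagonalizing $L$ shows that each quantity $\rho$ satisfies

$$\rho(s)=\kappa\,\frac{(\mathbf 1^\top s)^2}{n}+\bar s^\top\phi(I+L)\,\bar s,\tag{4}$$

where $\kappa=1$ for $C$ and $I_{\rm dc}$, and $\kappa=0$ otherwise. In particular, $0\le\rho\le n$.

### 3.2 Evaluation from a Stream of Edges

Throughout, $\epsilon=2^{-b}$ for a positive integer $b$, and opinions are multiples of $2^{-b}$. An algorithm *evaluates* $\rho$ if, on every input, it returns $\tilde\rho$ with $|\tilde\rho-\rho|\le\epsilon\rho$ with probability at least $9/10$.

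A streaming algorithm knows $n$, $b$, and $s$ in advance. It makes $p\ge1$ passes over the edges, listed in an arbitrary order, and retains at most $S$ bits from one edge to the next. Computation and random bits are free.

## 4 Lower Bound for Conflict, Disagreement, Polarization, and Controversy

In this section, we carry out the three steps described in the introduction and combine them in Theorem 4.5.

### 4.1 Encoding Directed Paths

Let $q\ge32$ be a power of two. Regard $N\in\{0,\pm1\}^{\nu\times\nu}$ as a signed digraph, with an arc $i\to j$ whenever $N_{ij}\ne0$. Call $N$ *admissible* if the digraph is acyclic, all in-degrees and out-degrees are at most $q/4$, and the rows of $N$ are pairwise orthogonal over $\mathbb R$.

Call $x,y\in\{0,1\}^\nu$ a *terminal pair* if no arc enters the support of $x$ and $x^\top y=x^\top Ny=0$. Put

$$\Phi=x^\top(qI-N)^{-1}y=\sum_{t\ge0}q^{-t-1}\,x^\top N^ty .$$

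**Lemma 4.1.** *Fix $q$, $\nu$, and $n\ge3\nu(2+\log q)+q$. Each admissible $N$ has an associated graph $\mathcal G_N$ on a fixed set of $n$ nodes, with maximum degree at most $2q+2$, such that the following hold for every terminal pair $x,y$.*

*(a) For each pair of nodes, one fixed row or column of $N$ determines whether they are adjacent.*

*(b) For each relevant quantity $\rho$, there are opinion vectors $s_+,s_-$ with*
$$\rho(s_+)-\rho(s_-)=\Phi/(8q^2).$$
*Their entries are multiples of $1/(8q)$. They depend only on $\rho$, $x$, $y$, and the rows of $N$ indexed by the support of $x$.*

*(c) If $x+y\neq0$, there are two ways of adding three nodes and $n$ edges, depending only on $x$ and $y$, such that the effective resistances $R_+,R_-$ between two of the new nodes satisfy $R_\pm\ge4/n$ and $1/R_--1/R_+=2\Phi$.*

*Consequently, the two values in (b) or in (c), known to relative error $\epsilon$, determine $\Phi$ within $16q^2n\epsilon$.*

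*Proof.* Let $c_i$ be the out-degree of $i$. By orthogonality,

$$T:=\tfrac1q(qI-N)(qI-N)^\top=qI-N-N^\top+\tfrac1q\operatorname{diag}(c_i).$$

The off-diagonal entries of $T$ lie in $\{0,\pm1\}$. Since $Nx=0$, we have $T^{-1}x=(qI-N)^{-\top}x$, and therefore $y^\top T^{-1}x=\Phi$.

*Making the diagonal integral.* Write $\frac12-\frac{c_i}q=\sum_{j=1}^{\log q}\beta_{ij}2^{-j}$ with $\beta_{ij}\in\{0,1\}$, and put $\beta_{i0}=1$. Define a symmetric matrix $M$ of order $\mu=\nu(2+\log q)$. On the original indices it equals $(q+1)I-N-N^\top$. For each $i$ and $0\le j\le\log q$, it has a new index $(i,j)$ with diagonal entry $\max(2,2^j)$ and with $M_{i,(i,j)}=-\beta_{ij}$. All other entries vanish.

Eliminating the new indices lowers the $i$-th diagonal entry by $1-c_i/q$, so the Schur complement is $T$. Extending $x$ and $y$ by zeros, we get

$$y^\top M^{-1}x=\Phi,\qquad y^\top x=y^\top Mx=0.\tag{5}$$

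*The graph.* Number the indices of $M$ from $1$ to $\mu$. Create two nodes $a^+,a^-$ for each index $a$, and let the remaining $n-2\mu\ge\mu+q$ nodes form a path $\gamma_1,\gamma_2,\dots$. For distinct indices $a,e$, add the edges $a^+e^+$ and $a^-e^-$ if $M_{ae}=-1$. Add $a^+e^-$ and $a^-e^+$ if $M_{ae}=1$.

Let $\operatorname{in}(a)$ be the in-degree of $a$ in $N$, or $0$ for a new index. Define $\operatorname{out}(a)$ so that row $a$ of $M$ has $\operatorname{in}(a)+\operatorname{out}(a)$ nonzero off-diagonal entries. Join both $a^+$ and $a^-$ to $\gamma_{a+j}$ for all $j$ with

$$\operatorname{in}(a)<j\le M_{aa}-1-\operatorname{out}(a).\tag{6}$$

For an original index, $\operatorname{in}(a)\le q/4$ and $\operatorname{out}(a)\le q/4+1+\log q\le q/2$. For a new index, $\operatorname{out}(a)\le1$. Thus $a^\pm$ has degree exactly $M_{aa}-1$, which lies between $1$ and $q$. A path node has degree at most $2q+2$. Copies of original indices are adjacent to the path, and every other copy is adjacent to one of these or to the path. Hence the graph is connected.

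For an original index $a$, condition (6) depends only on column $a$ of $N$ when $j\le q/2$, and only on row $a$ when $j>q/2$. All edges at a copy of $(i,j)$ depend only on row $i$. It remains to consider edges between copies of original indices. We number the nodes of the digraph in topological order, here and in all applications, so that $N$ is upper triangular. Each such edge then depends on one entry of $N$. This proves (a).

*The opinions.* For $u\in\mathbb R^\mu$, let $\hat u$ equal $\pm u_a$ at $a^\pm$ and $0$ on the path. Then

$$(I+L)\hat u=\widehat{Mu}.$$

At $a^\pm$ this follows from the degree count. At a path node, the contributions of $a^+$ and $a^-$ cancel. Since $\hat u\perp\mathbf 1$, equation (4) gives

$$\rho\Big(\tfrac12\mathbf 1+\tfrac1{8q}\hat u\Big)=\frac{\kappa n}4+\frac{u^\top\phi(M)u}{32q^2}.$$

Take $u=x'\pm y$, where $x'=x$ for $I_{\rm dc}$ and $x'=Mx$ for the other quantities. These are integer vectors with entries at most $2q+2$ in absolute value, so the opinions lie in $[0,1]$. The two values of $\rho$ differ by $y^\top\phi(M)x'/(8q^2)$.

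The vector $\phi(M)x'$ equals $(M-2I+M^{-1})x$ for $C_{\rm I}$, equals $(I-M^{-1})x$ for $D$, and equals $M^{-1}x$ in the other cases. By (5), this proves (b), after exchanging $s_+$ and $s_-$ in the case of $D$.

*The resistances.* Take $u=x\pm y$, so that $\hat u$ has entries in $\{0,\pm1\}$. Add nodes $t_{-1},t_0,t_1$, and join each old node $v$ to $t_{\hat u_v}$. Give $t_j$ potential $j$, and give the old nodes potentials $\widehat{M^{-1}u}$. Current is conserved at every old node, and it is conserved at $t_0$ by antisymmetry. Computing the power supplied at $t_1$ and $t_{-1}$ gives

$$4/R_\pm=2u^\top u-2u^\top M^{-1}u\le n .$$

Subtracting the two cases proves (c).

The final assertion follows from $\rho\le n$ and $1/R_\pm\le n/4$. ∎

### 4.2 Matrices with Orthogonal Rows

Orthogonality is a strong constraint, but it costs little entropy if there are spare columns.

**Lemma 4.2.** *For positive integers $d$ and $g$, there is a random matrix $U\in\{0,\pm1\}^{d\times gd}$ with pairwise orthogonal rows whose first $d$ columns, reduced modulo 2, have deficiency at most $d^2\log(gd+1)/g$.*

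*Proof.* Choose the rows in order. Classify the vectors $\xi\in\{0,1\}^{gd}$ by their inner products with the rows already chosen. Each inner product takes at most $gd+1$ values, so some class has at least $2^{gd}/(gd+1)^d$ members. Fix such a class and a member $\xi_0$. Draw $\xi$ uniformly from the class, and let the next row be $\xi-\xi_0$. It is orthogonal to the earlier rows.

Different choices of $\xi$ give different rows modulo 2. By induction, $U\bmod2$ determines $U$, and so

$$H(U\bmod 2)\ge gd^2-d^2\log(gd+1).$$

Split the columns into $g$ groups of size $d$. By (1), some group has at most a $1/g$ share of the deficiency. Move that group to the front. ∎

### 4.3 Rounds Needed for a Matrix Product

The next lemma says that partial knowledge of a matrix reveals much less about its product with an independent, unpredictable vector.

**Lemma 4.3.** *Let an $(h,d)$-matrix $A$ and a vector $v\in\mathbb F_2^{hd}$ be independent given $Z$. For every integer $1\le\ell<d$,*

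$$\operatorname{df}(Av\mid Z,v)\le\frac{\operatorname{df}(A\mid Z)}{\ell}+\frac d{d-\ell}\big(\operatorname{df}(v\mid Z)+h\big).$$

*Proof.* It suffices to prove the inequality for each value of $Z$ and average, so we omit $Z$. Let $v^1,\dots,v^\ell$ be copies of $v$, independent of each other and of $A$. Let $r_j$ be the dimension of the span of their $j$-th blocks.

For fixed values of the copies, the linear map $A\mapsto(Av^1,\dots,Av^\ell)$ has rank $d\sum_jr_j$. A linear map lowers entropy by at most the dimension of its kernel. The image of $A$ therefore has entropy at least $d\sum_jr_j-\operatorname{df}(A)$. By subadditivity and averaging,

$$\ell\,H(Av\mid v)\ge d\sum_j\mathbb E\,r_j-\operatorname{df}(A).\tag{7}$$

Let $\delta_j$ be the deficiency of block $j$ of $v$. By (3), block $j$ of a copy lies in the span of the preceding ones with probability at most $(\delta_j+1)/(d-\ell)$. Hence

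$$\mathbb E\,r_j\ge\ell\Big(1-\frac{\delta_j+1}{d-\ell}\Big).$$

By (1), $\sum_j\delta_j\le\operatorname{df}(v)$. Substituting in (7) and dividing by $\ell$ gives the claim. ∎

**Lemma 4.4.** *Let $k\ge1$, $\eta=10^{-4}k^{-2}$, and $d\ge2k/\eta$. Let $W_1,\dots,W_{2k+1}$ be independent $(h,d)$-matrices, each of deficiency at most $\eta hd^2$. Alice and Bob have independent inputs, which determine the matrices of even and odd index, respectively. Both know a uniform pair $u_0,v_0\in\mathbb F_2^{hd}$, independent of the inputs.*

*Suppose they alternately send $k$ messages, Alice first, of fixed lengths totaling at most $\eta hd^2$ bits. Then an answer determined by the messages equals*

$$f=u_0^\top W_1W_2\cdots W_{2k+1}v_0$$

*with probability at most $0.55$, even with shared randomness.*

*Proof.* By averaging, assume that the protocol is deterministic. Put $r=hd$. The product can be evaluated from either end, so we follow both ends together. For $1\le t\le k$, let

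$$A_t=W_t^\top\oplus W_{2k+2-t},\qquad w_t=(u_t,v_t)=A_tw_{t-1},$$

where $w_0=(u_0,v_0)$. Then $f=u_k^\top W_{k+1}v_k$. The $(2h,d)$-matrix $A_t$ belongs to Bob for odd $t$ and to Alice for even $t$. Thus the $t$-th message $\pi_t$ is sent by the player who does not own $A_t$.

Let $Z_0$ be empty, and let $Z_t=(Z_{t-1},w_{t-1},\pi_t)$. Every item after $w_0$ is a function of earlier items and one player's input. Conditioning on it restricts only that player's input. Hence the two inputs are independent given any prefix of $Z_k$.

We have $H(Z_k)\le\eta rd+2rk\le2\eta rd$. By (2), each of $A_1,\dots,A_k$ and $W_{k+1}$ has deficiency at most $4\eta rd$ given any prefix.

Put $\Delta_t=\operatorname{df}(w_t\mid Z_t)$, so that $\Delta_0=0$. Given $(Z_{t-1},w_{t-1})$, the message $\pi_t$ and the vector $w_t$ are functions of different players' inputs. Therefore

$$\Delta_t=\operatorname{df}(A_tw_{t-1}\mid Z_{t-1},w_{t-1}).$$

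Moreover, $A_t$ and $w_{t-1}$ are independent given $Z_{t-1}$. For $t=1$ this is an assumption. For $t>1$ it holds because $w_{t-1}$ is a function of $Z_{t-1}$ and $A_{t-1}$.

Apply Lemma 4.3 with $\ell=\lfloor d/(k+2)\rfloor\ge d/(4k)$. Since $h\le\eta r/2$, we obtain

$$\Delta_t\le\Big(1+\frac1{k+1}\Big)\Delta_{t-1}+16k\eta r+3h\le\Big(1+\frac1{k+1}\Big)\Delta_{t-1}+18k\eta r .$$

Starting from zero, $k+1$ steps of this recurrence give at most $3(k+1)\cdot18k\eta r\le0.011r$.

Now put $Z=(Z_k,v_k)$ and $v'=W_{k+1}v_k$. By (1), both $\operatorname{df}(u_k\mid Z)$ and $\operatorname{df}(v_k\mid Z_k)$ are at most $\Delta_k$. The matrices $W_{k+1}$ and $A_k$ have different owners, so Lemma 4.3 bounds $\operatorname{df}(v'\mid Z)$ by one further step of the recurrence. Thus

$$\operatorname{df}(u_k\mid Z)\le0.011r,\qquad\operatorname{df}(v'\mid Z)\le0.011r .$$

Given $Z$, the answer is fixed, the vectors $u_k$ and $v'$ are independent, and $f=u_k^\top v'$. Call a value of either vector *heavy* if its conditional probability exceeds $2^{-3r/4}$. There are at most $2^{3r/4}$ heavy values. By (3), averaged over $Z$, each vector is heavy with probability at most $0.044+4/r$.

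After the heavy values are removed, each conditional probability vector has Euclidean norm at most $2^{-3r/8}$. The matrix $\big((-1)^{u^\top v}\big)_{u,v}$ has operator norm $2^{r/2}$. Since $r\ge2\cdot10^4$,

$$\mathbb E\,\Big|\mathbb E\big[(-1)^f\mid Z\big]\Big|\le0.088+8/r+2^{-r/4}<0.1 .$$

The answer is therefore correct with probability at most $0.55$. ∎

### 4.4 Number of Passes

**Theorem 4.5.** *Let $n$ be sufficiently large, $b\ge2\log n$, and $nb^{15}\le S\le n^2/b^{15}$. A streaming algorithm with $S$ bits of memory that evaluates any one of $C_{\rm I},D,P,C,I_{\rm dc}$ to relative error $2^{-b}$ on all connected unweighted $n$-node graphs makes at least*

$$\frac{b}{40\log(S/n)}$$

*passes. The same holds for the effective resistance between two given nodes.*

*Proof.* Suppose the algorithm makes $p$ passes. Put $\sigma=S/n$ and $k=2p$. We may assume $k\le b$, since otherwise the bound holds. Set

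$$\eta=10^{-4}k^{-2},\qquad g=\Big\lceil\frac{\log n}\eta\Big\rceil,\qquad d=\lceil\sigma b^9\rceil,\qquad h=\Big\lfloor\frac n{24b^2gd}\Big\rfloor,$$

and let $q$ be the least power of two with $q\ge4gd$.

Then $g=O(b^3)$ and $q=O(\sigma b^{12})$. As $b^{15}\le\sigma\le n/b^{15}$ and $b$ is large, we have $h\ge1$, $d\ge2k/\eta$, and $32\le q\le\min(n,\sigma^2)$. Also $hd=\Omega(n/b^5)$, so

$$\eta hd^2=\Omega(Sb^2)\ge2kS.\tag{8}$$

*The instance.* Build a signed digraph with layers $V_0,\dots,V_{2k+1}$, each consisting of $h$ groups of $d$ nodes. For each $1\le t\le2k+1$ and each group index $j$, draw an independent matrix $U_{t,j}$ from Lemma 4.2. It specifies the arcs leaving group $j$ of $V_{t-1}$. Its first $d$ columns correspond to group $j$ of $V_t$, and its other columns correspond to new sinks. Finally, give each node of $V_0$ its own source, joined to it by an arc of sign $1$.

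Rows in the same group are orthogonal by construction, and all other pairs of rows have disjoint supports. So the matrix $N$ is admissible, and the layers give a fixed topological order. It has order $\nu\le5khgd$, and

$$3\nu(2+\log q)+q\le23b^2hgd\le n-3 .$$

Apply Lemma 4.1 with $n$ nodes, or with $n-3$ nodes for effective resistance. The opinions are allowed because $8q\le2^b$.

Let $W_t$ be the block of $N$ from $V_{t-1}$ to $V_t$, reduced modulo 2. By Lemma 4.2, its deficiency is at most $\eta hd^2$. Draw $u_0,v_0$ uniformly. Let $x$ be $u_0$ placed on the sources, and let $y$ be $v_0$ placed on $V_{2k+1}$. Every path between their supports has length $2k+2$. Hence $q^{2k+3}\Phi$ is an integer whose parity is the bit $f$ of Lemma 4.4. If $x=y=0$, the players simply answer $0$.

*The protocol.* Give Alice the matrices $U_{t,j}$ with $t$ even, and Bob those with $t$ odd. Each row and each column of $N$ is known to one of them. By Lemma 4.1(a), the edges split into a list known to Alice and a list known to Bob. The rows of the sources are fixed, so both players know $s_\pm$ and the extra edges of Lemma 4.1(c).

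They run the algorithm on both instances of Lemma 4.1(b) or (c), with Alice's edges first, and send the two memory states at the end of each list. This takes $k$ messages of $2S$ bits, the last of which is replaced by Bob's answer. By (8), Lemma 4.4 applies.

Both runs succeed with probability at least $0.8$, and then Bob knows $\Phi$ within $16q^2n\epsilon$. If $32n\epsilon q^{2k+5}<1$, rounding gives him $q^{2k+3}\Phi$ and hence $f$, contrary to Lemma 4.4. Therefore $2^b\le32nq^{4p+5}$, and

$$b/2\le b-\log n\le5+2(4p+5)\log\sigma\le20\,p\log\sigma .\qquad∎$$

## 5 Matching Algorithm

We now check that the standard streaming solver [10] attains this bound when its preconditioner is made as accurate as the memory permits.

**Lemma 5.1** ([9]). *There is an absolute constant $c_0$ such that, for $0<\theta<1$, one pass and $O(n\theta^{-2}\log^{c_0}n)$ bits suffice to obtain a weighted graph whose Laplacian satisfies $(1-\theta)L\preceq\tilde L\preceq(1+\theta)L$ with probability at least $9/10$.*

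**Algorithm 1:** Refine$(\mathcal G,s,b,S)$

1. If $s$ is constant, return the exact values given by $z=s$.
2. Put $\sigma=S/n$ and $\theta=\sigma^{-1/4}/2$. Use one pass to obtain $\tilde L$, and set $\tilde z=0$.
3. Repeat $\lceil32b/\log\sigma\rceil$ times: use one pass to compute $L\tilde z$, set
$$\tilde z\leftarrow\tilde z+(I+\tilde L)^{-1}(s-\tilde z-L\tilde z),$$
and round the entries to multiples of $2^{-9b}$. Abort if $\|\tilde z\|>3n$.
4. Use one more pass to compute $L\tilde z$. Return $\|L\tilde z\|^2$, $\tilde z^\top L\tilde z$, $\|\tilde z\|^2-(\mathbf 1^\top\tilde z)^2/n$, $\|\tilde z\|^2$, and $\tilde z^\top(I+L)\tilde z$.

**Theorem 5.2.** *There is an absolute constant $c$ with the following property. Let $n$ be sufficiently large, $b\ge2\log n$, and $nb^c\le S\le n^2/b^c$. For each relevant quantity, the least number of passes needed to evaluate it to relative error $2^{-b}$ with $S$ bits of memory, on connected unweighted $n$-node graphs with opinions that are multiples of $2^{-b}$, is $\Theta(b/\log(S/n))$.*

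*Proof.* Take $c=\max(15,2c_0+2)$. Theorem 4.5 gives the lower bound. Algorithm 1 retains $O(n\sqrt\sigma\log^{c_0}n+nb)\le S$ bits. It makes $O(b/\log\sigma)$ passes, because $b/\log\sigma\ge2$.

Suppose that Lemma 5.1 succeeds, and measure the error $\tilde z-z$ in the norm defined by $I+L$. Initially it is at most $\sqrt n\le2^b$. An exact update multiplies it by at most $\theta/(1-\theta)\le\sigma^{-1/4}\le1/2$, and rounding adds at most $2^{-8b}$. So the algorithm does not abort, and at the end

$$\|\tilde z-z\|\le2^{-7b}+2^{1-8b}\le2^{-6b}.$$

Each quantity has the form $\rho=\|Kz\|^2$ with $\|K\|\le n$, and the algorithm returns $\tilde\rho=\|K\tilde z\|^2$. For nonconstant $s$ we have $\|\bar s\|\ge2^{-b-1}$. Also $\phi(1+\lambda)\ge1/(4n^4)$ for $\lambda\in[n^{-2},n]$. By (4) and $n^2\le2^b$, it follows that $\sqrt\rho\ge2^{-2b-2}$. Thus

$$\big|\sqrt{\tilde\rho}-\sqrt\rho\big|\le n2^{-6b}\le\tfrac\epsilon4\sqrt\rho ,$$

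which implies $|\tilde\rho-\rho|\le\epsilon\rho$. ∎

## 6 Running Time on Sparse Graphs

A graph of bounded degree fits in $O(n\log n)$ bits, so the relevant resource for it is time. We use a word RAM with words of logarithmic length, and $\tilde O$ hides logarithmic factors.

The *$k$-cycle hypothesis* [20] states that for every $\delta>0$ there is a $k$ such that no randomized algorithm detects a directed $k$-cycle in a digraph with $m$ arcs in time $O(m^{2-\delta})$. It is unproved, and other hypotheses of this kind have recently been refuted [21]. We therefore state the result as a reduction.

**Theorem 6.1.** *Fix $0<\beta\le1$ and $0<\delta<1$. Suppose that some relevant quantity can be evaluated with $b=\lceil n^\beta\rceil$ in time $O(nb^{1-\delta})$ on connected unweighted graphs of maximum degree at most 130. Then, for every fixed $k$, directed $k$-cycles can be detected in randomized time $\tilde O(m^{2-\beta\delta})$, and the $k$-cycle hypothesis is false.*

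*Proof.* Discard isolated nodes. As in color coding [22], color the nodes uniformly from $\mathbb Z_k$ and keep the arcs that increase the color by one. A given $k$-cycle survives with probability at least $k^{-k}$, so a constant number of trials suffices.

Split each node $i$ of color $0$ into a source $a_i$ and a sink $a_i'$. The result is acyclic, and paths from $a_i$ to $a_i'$ correspond to surviving $k$-cycles through $i$. Route the arcs leaving each node through a binary out-tree, and those entering it through a binary in-tree, with one leaf per arc at depth $\lceil\log m\rceil$. There are now $O(m\log m)$ nodes, with in-degrees and out-degrees at most 2. All paths from any $a_i$ to any $a_j'$ have the same length $\ell=O(\log m)$. If $F_{ij}$ counts these paths, then $\sum_{i,j}F_{ij}\le m^k$.

Take a batch of $J$ nodes of color $0$, numbered $1,\dots,J$. For $i<J$, add directed paths of length $\lambda=\lceil k\log m\rceil$ from $a_i$ to $a_{i+1}$ and from $a'_i$ to $a'_{i+1}$. Give all arcs sign $1$. Then, for each node and each pair of its in-neighbors, add a sink that receives arcs of signs $1$ and $-1$ from that pair. The rows are now orthogonal, and in-degrees and out-degrees are at most 9. So the matrix is admissible with $q=64$.

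Let $x$ and $y$ be the indicator vectors of $a_1$ and $a_J'$. A path that leaves the first added line at $a_i$ and joins the second at $a_j'$ has length $\ell+\lambda(J-1+i-j)$. Hence

$$q^{\ell+1+2\lambda(J-1)}\,\Phi=\sum_{i,j\le J}F_{ij}\,q^{\lambda(J-1+j-i)} .$$

Since $q^\lambda>m^k$, there are no carries in base $q^\lambda$. The digit in position $J-1$ is $\sum_{i\le J}F_{ii}$, which is positive exactly when a surviving cycle meets the batch.

Choose $n=\Theta(m\log m)$ large enough for Lemma 4.1 to apply to every batch. The graph and opinions can be built in time $\tilde O(n)$, and the maximum degree is at most $2q+2=130$. Two evaluations recover the integer above whenever $2^b>32nq^{\ell+3+2\lambda(J-1)}$. This permits batches of size $\Omega(b/\log m)$, so $O(n/b)$ batches cover all nodes of color $0$.

Taking medians of $O(\log m)$ runs makes all evaluations correct with high probability. The total time is $\tilde O\big((n/b)\cdot nb^{1-\delta}\big)=\tilde O(m^{2-\beta\delta})$. ∎

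## 7 Conclusion

We asked whether the factor $\log(1/\epsilon)$ in the algorithm of Xu, Bao, and Zhang can be avoided when only one number is wanted. For $\epsilon=2^{-b}\le n^{-2}$ and $nb^c\le S\le n^2/b^c$, each relevant quantity takes $\Theta(b/\log(S/n))$ passes on unweighted graphs, as many as are needed to refine the whole opinion vector. The corresponding bound on running time is conditional and concerns polynomially many digits. These are worst-case results at high precision. They leave open the number of passes for moderate error, such as $\epsilon=n^{-1/10}$, where sampling may be more useful.
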